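\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{propo}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\MI}{\mathcal{I}}
\newcommand{\MIo}{\overline{\mathcal{I}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\A}{\mathbf{A}}

\title{A Short Proof of the Mutual Information Limit\\ for Random Coded Apertures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coded apertures can be ranked by the mutual information between the scene and the sensor. For IID scenes and circulant masks, Yedidia, Thrampoulidis and Wornell obtained the limiting information per pixel of a random on-off mask from a theorem of random matrix theory. We give a short proof of their formula from Taylor's theorem and the weak law of large numbers. It needs neither a central limit theorem nor a limiting spectral distribution, and it covers IID mask entries from any fixed law with a finite third absolute moment. We also recover their comparisons with spectrally-flat masks, under explicit conditions on the noise, and prove an asymptotic form of their conjecture for correlated scenes.
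\end{abstract}

\section{Introduction}

A coded-aperture camera observes a scene through a patterned mask and leaves image formation to computation. How well it works depends on the pattern. Yedidia, Thrampoulidis and Wornell \cite{YTW} compared patterns by mutual information. They found that half-open, spectrally-flat masks are best under thermal noise, and that sparser random masks overtake them under shot noise. The first finding follows quickly from Jensen's inequality. The second rests on their main technical result \cite[Prop.~3.2]{YTW}, a formula for the limiting information per pixel of a random on-off circulant mask viewing an IID scene.

In this paper, we prove that formula directly. For a mask with $n$ Gaussian entries, it is the law of large numbers. Replacing one Gaussian entry by an on-off entry of the same mean and variance changes the expectation of a smooth test function of the information per pixel by $O(n^{-3/2})$. So all $n$ entries can be replaced. Appendix~\ref{sec:main} contains the whole argument.

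Earlier routes go through the spectrum. The proof sketch in \cite{YTW} centers the mask, passes to a reverse circulant matrix, and invokes the limiting spectral distribution of Bose and Mitra \cite{BM}, whose proof uses a Berry--Esseen bound. The shortest derivation of that distribution known to us is the one given by Meckes \cite[Thm.~1]{Meckes}; see also the earlier work of Freedman and Lane \cite{FL} on Fourier coefficients. Meckes applies a central limit theorem in $\mathbb{R}^2$ to each frequency and in $\mathbb{R}^4$ to each pair of frequencies, uniformly outside an exceptional set, and then bounds a variance. The moment method \cite{BS} is an alternative. In either case a uniform integrability argument must follow, because the logarithm is unbounded. The proof below removes all of these steps, and is about as long as a proof of the scalar central limit theorem alone.

Its ingredients are known. Replacing variables one at a time is due to Lindeberg \cite{Lindeberg}. The version for smooth nonlinear functions, which we reprove in a few lines, is Chatterjee's \cite[Cor.~1.2]{Chatterjee}. Korada and Montanari \cite{KM} applied it to the capacity of channels whose matrices have independent entries. The law of the Gaussian periodogram is classical; see, e.g., \cite{DM}. What we add is the observation that the information of a circulant mask meets the needed derivative bounds everywhere, by a one-line computation. Later work on this imaging model \cite{ATYW} addresses a different question, the construction of near-optimal masks.

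\section{Model}

We use the model of \cite{YTW}, with indices running from $0$ to $n-1$ and natural logarithms.

\medskip
\noindent\textbf{Scene.} The scene is a Gaussian vector of length $n$ whose covariance $\mathbf{Q}$ is diagonal in the Fourier basis, with eigenvalues $d_k\ge0$. An \emph{IID scene} has $d_k=1$ for all $k$. Under the \emph{$1/f$ prior}, the $d_k$ take the values $1,\frac12,\frac13,\dots$, each at most twice.

\medskip
\noindent\textbf{Aperture.} A mask $\ab=(a_0,\dots,a_{n-1})$ determines the circulant transfer matrix $\A$ with first row $\ab$. The eigenvalues of $\A/\sqrt n$ are
\[
z_k=z_k(\ab)=\frac1{\sqrt n}\sum_{j=0}^{n-1}a_j\,\omega^{jk},\qquad \omega=e^{2\pi i/n}.
\]
The transmissivity $\rho$ is the fraction of light that the mask lets through.

\medskip
\noindent\textbf{Noise.} Thermal noise has power $W$ and shot noise has power $\rho J$. The constants $W,J\ge0$ are not both zero and do not depend on $n$. We write
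\[
\gamma=\frac1{W+\rho J},\qquad s(p)=\frac{p(1-p)}{W+pJ}.
\]

\noindent\textbf{Mutual information.} In the normalization of \cite{YTW}, the mutual information (MI) is
\begin{equation}\label{eq:MI}
\MI(\ab)=\log\det\Big(\mathbf{I}+\frac{\gamma}{n}\A\mathbf{Q}\A^T\Big)
=\sum_{k=0}^{n-1}\log\big(1+\gamma d_k|z_k|^2\big),
\end{equation}
and the MI per pixel is $\MIo=\MI/n$. For fixed $\gamma$, this formula defines a smooth function on all of $\mathbb{R}^n$.

\medskip
\noindent\textbf{Aperture types.} An \emph{on-off} mask has entries in $\{0,1\}$, and $\rho$ is its fraction of ones.

\noindent\emph{Spectrally-flat patterns:} We call a sequence of on-off masks spectrally flat if $\rho\to\frac12$ and $\max_{k\ne0}|z_k|^2-\min_{k\ne0}|z_k|^2\to0$. This includes exactly flat patterns with $(n+1)/2$ ones. Statements about such a sequence refer to the lengths $n$ that occur in it.

\noindent\emph{Random patterns:} The entries are IID, for instance $\mathrm{Bern}(p)$ (random on-off) or uniform on $[0,1]$. As in \cite{YTW}, $\rho$ is then taken to be the mean of an entry, so that $\gamma$ is a constant.

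\section{Results}

All proofs are in Appendix~\ref{sec:proofs}. Throughout, $X$ has density $|x|e^{-x^2}$ on $\mathbb{R}$, so that $X^2$ is exponential with mean one.

\subsection{IID scene}

\subsubsection{Spectrally-flat patterns}

Flat patterns are the benchmark for random ones. The following is \cite[Prop.~3.1]{YTW}, with the hypothesis $W\gg J$ made explicit. Its proof was already elementary, and we include it only for completeness.

\begin{propo}\label{prop:flat}
For an IID scene, the MI per pixel $\MIo_\star$ of spectrally-flat patterns satisfies
\[
\lim_{n\to\infty}\MIo_\star=\log\Big(1+\frac{1/4}{W+J/2}\Big).
\]
Fix $p\in[0,1]$ with $p\neq\frac12$. If $p<\frac12$, assume that $W>pJ/(1-2p)$. Then on-off masks with $np+o(n)$ ones satisfy $\MIo<\MIo_\star$ for all large $n$.
\end{propo}

\subsubsection{Random on-off patterns}

The main result is \cite[Prop.~3.2]{YTW}. We state it together with a general form that costs nothing more to prove.

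\begin{propo}\label{prop:main}
For an IID scene and fixed $0<p<1$, the MI per pixel of a random on-off mask converges in probability, as $n\to\infty$, to
\[
L_p=\E\log\Big(1+\frac{p(1-p)}{W+pJ}\,X^2\Big).
\]
More generally, fix $\gamma>0$ and a law on $\mathbb{R}$ with mean $\mu$, variance $\sigma^2$ and finite third absolute moment. If the entries of $\ab$ are IID with this law, then $\MIo(\ab)$ converges in probability to $L=\E\log(1+\gamma\sigma^2X^2)$.
\end{propo}

The advantage of random masks under shot noise, illustrated numerically in \cite{YTW}, follows with an explicit threshold. We have not optimized the constant.

\begin{cor}\label{cor:shot}
Let $W>0$. Then $L_p$ is largest at $p^\star=\sqrt W/(\sqrt W+\sqrt{W+J})$. If $J\ge300\,W$, then $p^\star<\frac12$ and $L_{p^\star}>\lim_n\MIo_\star$.
\end{cor}

\begin{remark}
Taking $\rho$ to be the realized fraction of ones does not change the limit $L_p$. That fraction tends to $p$ in probability, $\MIo$ is monotone in $\gamma$, and $L$ is continuous in $\gamma$.
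\end{remark}

\begin{remark}
The threshold for $W/J$ in Proposition~\ref{prop:flat} cannot be lowered. If $0<p<\frac12$ and $W<pJ/(1-2p)$, then $s(p)>s(\frac12)$ by \eqref{eq:gap} below. Since $\log(1+t)\ge t-t^2/2$ for $t\ge0$, we have $L_p\ge s(p)-s(p)^2$. Once $W$ and $J$ are multiplied by a large common factor, this exceeds $s(\frac12)\ge\lim_n\MIo_\star$.
\end{remark}

\subsubsection{Random uniform patterns}

The uniform law on $[0,1]$ has variance $1/12$, so Proposition~\ref{prop:main} gives the limit
\[
\E\log\Big(1+\frac{1/12}{W+J/2}\,X^2\Big).
\]
This is \cite[Prop.~3.3]{YTW}, except that the constant $1/24$ printed there should be $1/12$.

\subsection{Correlated scene}

For the $1/f$ prior, it is conjectured in \cite[Sec.~3.2]{YTW} that the expected MI of a random mask is given by the formula for Gaussian entries. Our argument is unaffected by unequal weights on the frequencies, and so it proves this up to a vanishing additive error.

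\begin{propo}\label{prop:corr}
Let $n$ be odd, $\gamma>0$ and $d_0,\dots,d_{n-1}\ge0$. Let $\ab$ have IID entries with mean $\mu$, variance $\sigma^2$ and finite third absolute moment. With $G\sim\mathcal N(0,1)$,
\[
\E\,\MI(\ab)=\E\log\big(1+\gamma d_0(\sigma G+\mu\sqrt n)^2\big)
+\sum_{k=1}^{n-1}\E\log\big(1+\gamma d_k\sigma^2X^2\big)+\delta_n,
\]
where
\[
|\delta_n|\le\frac{2m_3\gamma^{3/2}}{3\sqrt n}\sum_{k=0}^{n-1}d_k^{3/2},
\qquad m_3=\E|a_0|^3+\E|\mu+\sigma G|^3 .
\]
\end{propo}

\begin{remark}
Under the $1/f$ prior, $\sum_kd_k^{3/2}\le2\sum_{k\ge1}k^{-3/2}<\infty$. For fixed $\gamma$ and a fixed entry law, the error in the total MI is therefore $O(n^{-1/2})$. The conjectured expression \cite[Eq.~(4)]{YTW} is the case $\mu=p$, $\sigma^2=p(1-p)$, since $2X^2\sim\chi_2^2$. As printed, it gives weight $1$ to the DC term, weight $1/k$ to two frequencies for each $2\le k\le(n-1)/2$, and weight $0$ to the remaining two.
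\end{remark}

\section{Discussion and Future Work}

The limit for random masks comes from two properties of the Fourier matrix. Its entries have modulus $n^{-1/2}$, so that no single mask element matters much. Its rows are orthogonal, so that the Gaussian case can be solved exactly. We have kept the noise levels and the entry law fixed as $n$ grows. Masks whose transmissivity tends to zero, and the noiseless limit in which our derivative bounds blow up, are left for future work.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:main}}\label{sec:main}

We prove the general statement. The on-off case is $\mu=p$, $\sigma^2=p(1-p)$ and $\gamma=1/(W+pJ)$. Let $\gb$ be independent of $\ab$, with IID $\mathcal N(\mu,\sigma^2)$ entries.

\medskip
\noindent\emph{Step 1: Gaussian masks.} For $0<k<n/2$, the real and imaginary parts of the vectors $\sqrt{2/n}\,(\omega^{jk})_j$ form an orthonormal family orthogonal to the constant vector. Hence the real and imaginary parts of the corresponding $z_k(\gb)$ are IID $\mathcal N(0,\sigma^2/2)$, and these $|z_k(\gb)|^2$ are IID copies of $\sigma^2X^2$. Since $|z_{n-k}|=|z_k|$,
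\[
\MIo(\gb)=\frac2n\sum_{0<k<n/2}\log\big(1+\gamma|z_k(\gb)|^2\big)+R_n,
\]
where $R_n\ge0$ is the contribution of $k=0$ and, for even $n$, of $k=n/2$. By Jensen's inequality, $\E R_n\le\frac2n\log(1+\gamma(\sigma^2+n\mu^2))\to0$. The weak law of large numbers now gives $\MIo(\gb)\to L$ in probability.

\medskip
\noindent\emph{Step 2: Varying one element.} Let $\xb\in\mathbb{R}^n$ and fix $j$ and $k$. We can write $z_k(\xb)=\omega^{jk}(x_j/\sqrt n+w)$, where $w\in\mathbb{C}$ does not depend on $x_j$. Thus $1+\gamma|z_k|^2=u^2+b^2$, with
\[
u=\sqrt\gamma\,\big(x_j/\sqrt n+\operatorname{Re}w\big),\qquad b=\sqrt{1+\gamma(\operatorname{Im}w)^2}\ge1 .
\]
Since $\frac{d}{du}\log(u^2+b^2)=2\operatorname{Re}\,(u+ib)^{-1}$ and $|u+ib|\ge1$, the $r$th derivative of $\log(u^2+b^2)$ in $u$ is at most $2(r-1)!$ in absolute value. Writing $\partial_j=\partial/\partial x_j$, we obtain
\begin{equation}\label{eq:deriv}
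\big|\partial_j^r\log(1+\gamma|z_k|^2)\big|\le4(\gamma/n)^{r/2},\qquad r=1,2,3 .
\end{equation}
The average $\MIo$ obeys the same bounds. Now put
\[
H(\xb)=h\big(\MIo(\xb)-L\big),\qquad h(t)=\frac{t^2}{1+t^2}.
\]
The function $h$ and its first three derivatives are bounded. So, for an absolute constant $C$,
\[
|\partial_j^3H|=\big|h'''\cdot(\partial_j\MIo)^3+3h''\cdot\partial_j\MIo\,\partial_j^2\MIo+h'\cdot\partial_j^3\MIo\big|
\le M:=C(\gamma/n)^{3/2}.
\]

\noindent\emph{Step 3: Replacing the elements.} Turn $\gb$ into $\ab$ one coordinate at a time. When replacing $g_j$ by $a_j$, condition on the other coordinates. By Taylor's theorem, $H$ is then a quadratic polynomial in $x_j$ plus an error of at most $M|x_j|^3/6$. The polynomial has the same expectation at $g_j$ and at $a_j$, because their first two moments agree. Summing over the $n$ replacements gives
\begin{equation}\label{eq:swap}
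|\E H(\ab)-\E H(\gb)|\le\frac{nM}{6}\big(\E|a_0|^3+\E|g_0|^3\big).
\end{equation}
The right side is $O(n^{-1/2})$, and $\E H(\gb)\to0$ by Step~1 and bounded convergence. Hence $\E H(\ab)\to0$, and for every $\varepsilon>0$,
\[
\mathbb{P}\big(|\MIo(\ab)-L|\ge\varepsilon\big)\le\E H(\ab)/h(\varepsilon)\to0 .
\]
This completes the proof.\qed

\subsection{Proofs of the other statements}

\noindent\emph{Proof of Proposition \ref{prop:flat}.} We follow \cite{YTW}. An on-off mask with $n\rho$ ones has $|z_0|^2=n\rho^2$ and, by Parseval's identity, $\sum_{k\ne0}|z_k|^2=n\rho(1-\rho)$. In all cases considered $\gamma$ stays bounded, so the term $k=0$ contributes $O(\log n/n)$ to $\MIo$.

For flat patterns, the identity forces $|z_k|^2\to\frac14$ uniformly in $k\ne0$. Therefore $\MIo_\star\to\log(1+s(\frac12))$, which is the stated limit. For masks with $\rho\to p$, Jensen's inequality gives
\[
\MIo\le\frac{n-1}{n}\log\Big(1+\frac{n}{n-1}\,s(\rho)\Big)+o(1)\longrightarrow\log\big(1+s(p)\big).
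\]
It remains to note that
\begin{equation}\label{eq:gap}
s(\tfrac12)-s(p)=\frac{(1-2p)\big((1-2p)W-pJ\big)}{(4W+2J)(W+pJ)},
\end{equation}
which is positive under the hypotheses.\qed

\medskip
\noindent\emph{Proof of Corollary \ref{cor:shot}.} The limit $L_p$ increases with $s(p)$. By the Cauchy--Schwarz inequality,
\[
\frac1{s(p)}=\frac Wp+\frac{W+J}{1-p}\ge\big(\sqrt W+\sqrt{W+J}\big)^2,
\]
with equality at $p^\star$. Suppose that $J\ge300\,W$. Then $p^\star<\frac12$, and $J(W+J)\le(2W+J)^2$ gives
\[
\frac1{s(p^\star)}\le(2W+J)\big(1+2\sqrt{W/J}\big)<1.12\,(2W+J)=\frac{0.56}{s(\frac12)} .
\]
Next, $\E\log X^2=-0.5772\ldots$ is minus Euler's constant, so $\exp(\E\log X^2)>0.56$. Jensen's inequality for the convex function $t\mapsto\log(1+s(p^\star)e^t)$ yields
\[
L_{p^\star}\ge\log\big(1+0.56\,s(p^\star)\big)>\log\big(1+s(\tfrac12)\big),
\]
as claimed.\qed

\medskip
\noindent\emph{Proof of Proposition \ref{prop:corr}.} Let $\gb$ be as in Appendix~\ref{sec:main}. We have $z_0(\gb)\sim\mathcal N(\mu\sqrt n,\sigma^2)$. Because $n$ is odd, Step~1 shows that every other $|z_k(\gb)|^2$ has the law of $\sigma^2X^2$. Hence $\delta_n=\E\,\MI(\ab)-\E\,\MI(\gb)$.

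Apply \eqref{eq:deriv} to the $k$th term of \eqref{eq:MI}, with $\gamma d_k$ in place of $\gamma$. It shows that $\MI$ is Lipschitz, so all expectations involved are finite, and that $|\partial_j^3\MI|\le4(\gamma/n)^{3/2}\sum_kd_k^{3/2}$. The derivation of \eqref{eq:swap} then applies to $\MI$ in place of $H$, with this bound as $M$, and gives the claim.\qed

\end{document}
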